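\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}
\title{The Cost of an Asymptotically Exact Plausible Value When Items Can Only Be Simulated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum-matched sampler proposes a plausible value using one simulated auxiliary variable per item. We determine how many such variables per item are needed by an algorithm that has no other access to the parameters of the administered items. Its output must approach the posterior in total variation as the test grows, uniformly over tests from a compact item bank. In the worst case over banks, the number is one for the Rasch model and exactly five for the two-parameter logistic model. For the normal-ogive model no finite number suffices.
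\end{abstract}

\section{Introduction}
A plausible value for a student with binary responses $\bx=(x_1,\dots,x_n)$ is a draw from the posterior
\[
\Pi(d\eta\mid\bx)\propto\prod_{i=1}^nF_{\theta_i}(\eta)^{x_i}\bigl(1-F_{\theta_i}(\eta)\bigr)^{1-x_i}f(\eta)\,d\eta .
\]
We take the prior density $f$ to be bounded, continuous and positive. In the \emph{two-parameter logistic (2PL) model}, $\theta=(a,b)$ with $a>0$ and $F_\theta(\eta)=L(a\eta+b)$, where $L$ is the standard logistic distribution function. The \emph{Rasch model} has $a=1$. In the \emph{normal-ogive model}, which we need only with equal discriminations, $F_\theta(\eta)=\Phi(\eta+b)$. A \emph{bank} $\Theta$ is a compact set of item parameters from one of these models.

Marsman, Maris, Bechger and Glas (2015) found a way to generate proposals without evaluating the likelihood. One auxiliary variable is drawn from each $F_{\theta_i}$ and one from the prior, and the $(x_++1)$th smallest is returned, where $x_+=\sum_ix_i$. Bechger, Maris and Marsman (2018) call this the SM-AB algorithm, and call it SM-MH when a Metropolis-Hastings step follows. They argue that the acceptance probability tends to one in the 2PL, so that a plausible value eventually costs one simulated test. They also suggest the method for normal-ogive items. Their argument shows that the proposal approaches the true ability. This leaves the matter open, because the posterior contracts at the same rate as the proposal.

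We ask what the best algorithm of this kind can achieve. An \emph{$m$-sample algorithm} receives $\bx$ and, for every item, a vector $\bZ_i=(Z_{i1},\dots,Z_{im})$ of draws from $F_{\theta_i}$. The draws are independent of each other and of $\bx$. The algorithm returns a value $\eta^*$. It may use the bank, the prior, further random numbers and unlimited computation, but it is not told $\theta_1,\dots,\theta_n$. SM-AB is a one-sample algorithm.

Let $Q(\cdot\mid\bx)$ be the distribution of $\eta^*$ for given items and responses. The algorithm is \emph{asymptotically exact} if, for every true ability $\eta$,
\begin{equation}\label{exact}
\sup_{\theta_1,\dots,\theta_n\in\Theta}E\,\TV\bigl(Q(\cdot\mid\bx),\Pi(\cdot\mid\bx)\bigr)\longrightarrow0 .
\end{equation}
Here $\TV$ is total variation distance and the expectation is over the responses of a student with ability $\eta$. The \emph{cost} $m(\Theta)$ is the least $m$ for which such an algorithm exists, and is infinite if there is none.

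\begin{theorem}\label{main}\leavevmode
\begin{enumerate}
\item[(a)] Every Rasch bank with more than one element has cost $1$.
\item[(b)] Every 2PL bank has cost at most $5$, and cost at least $4$ if it has an interior point. There is a $K$ such that every 2PL bank containing $[1/K,K]\times[-K,K]$ has cost exactly $5$.
\item[(c)] Every normal-ogive bank containing an interval of positive length has infinite cost.
\end{enumerate}
\end{theorem}

We first reduce the problem to one about a single item. We then give an algorithm that attains the upper bounds, prove the lower bounds, and draw the consequence for SM-MH.

\section{A Lemma}
Write $\psi_\theta(x,\eta)=\partial_\eta\log\{F_\theta(\eta)^x(1-F_\theta(\eta))^{1-x}\}$ for the score of one item, and $I_\theta(\eta)$ for its information. In the 2PL these are $a(x-F_\theta)$ and $a^2F_\theta(1-F_\theta)$. Let $\ell$ be the log-likelihood of the test and put $\Delta=n^{-1/2}\ell'(\eta)$.

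We need the Bernstein--von Mises approximation in the following form. Take any sequence of tests from a bank, and any bounded sequence of true abilities, such that $n^{-1}\sum_iI_{\theta_i}(\eta)\to I$. Then $I>0$ and $\Delta=O_P(1)$. Chebyshev's inequality and boundedness of the third derivatives give
\begin{equation}\label{curv}
\sup_{|t-\eta|\le2n^{-1/4}}|n^{-1}\ell''(t)+I|=o_P(1).
\end{equation}
Hence $\ell(\eta+u/\sqrt n)-\ell(\eta)=u\Delta-u^2I/2+o_P(1)$, uniformly for bounded $u$. In all three models $\ell$ is concave, which gives an exponential bound on the tails of the likelihood in $u$. It follows that
\begin{equation}\label{bvm}
\TV\bigl(\text{posterior of }u,\ \Nor(\Delta/I,1/I)\bigr)=o_P(1).
\end{equation}

Now consider one item. Let $X$ be Bernoulli with mean $F_\theta(\eta)$, and let $\bZ$ be an independent sample of size $m$ from $F_\theta$. Call $g:\{0,1\}\times\mathbb R^m\to\mathbb R$ a \emph{matching function at $\eta$} if, for all $\theta\in\Theta$,
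\begin{equation}\label{match}
E_\theta\,g(x,\bZ)=\psi_\theta(x,\eta)\quad(x=0,1),\qquad E_\theta\,g(X,\bZ)^2\le2I_\theta(\eta).
\end{equation}
So $g$ is unbiased for the score, and simulation adds no more variance than the score already has.

\begin{lemma}\label{nec}
If an $m$-sample algorithm satisfies \eqref{exact} at some $\eta$, then a matching function at $\eta$ exists.
\end{lemma}

The first step of the proof adapts the argument by which regular estimability implies differentiability of a functional (van der Vaart, 1991).

\begin{proof}
\emph{Step 1: a finite bank with weights.} Let $\Theta$ be finite. Draw the items independently with positive probabilities $\mu_\theta$, and let $P$ be the resulting law of $(\theta,X,\bZ)$. Put $I=\sum_\theta\mu_\theta I_\theta(\eta)$ and $T=\sqrt n(\eta^*-\eta)$. By \eqref{exact} and \eqref{bvm}, the law of $T$ given the items and responses is within $o_P(1)$ of $\Nor(\Delta/I,1/I)$.

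Take a function $h(\theta,x)$ with $Eh=0$. For large $n$, let $P_h$ have density $\prod_i\{1+h(\theta_i,x_i)/\sqrt n\}$ with respect to $P^n$. The law of $T$ given the items and responses is the same under $P_h$. The density has second moment at most $\exp(Eh^2)$, so the approximation error also vanishes in $P_h$-probability. Under $P_h$ the central limit theorem gives $\Delta\Rightarrow\Nor(E[h\psi],I)$. Therefore
\[
T\Rightarrow\Nor(E[h\psi]/I,\,2/I)\ \text{ under }P_h,\qquad T\Rightarrow\Nor(0,2/I)\ \text{ under }P^n .
\]

The input of the algorithm has likelihood ratio $\prod_i\{1+\bar h(x_i,\bZ_i)/\sqrt n\}$, where $\bar h=E[h\mid X,\bZ]$. By Cauchy--Schwarz, every bounded continuous $\chi$ satisfies
\[
\{E_h\chi(T)\}^2\le\exp(E\bar h^2)\,E\chi(T)^2 .
\]
Let $n\to\infty$, and then let $\chi$ increase to the likelihood ratio of the two normal limits. That ratio has second moment $\exp\{(E[h\psi])^2/(2I)\}$, so
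\[
(E[h\psi])^2\le2I\,E\bar h^2 .
\]
This extends to all $h$, because centering leaves the left side unchanged and does not increase the right side. Thus $\bar h\mapsto E[h\psi]$ is a well-defined linear functional of norm at most $\sqrt{2I}$. Its Riesz representer $g(X,\bZ)$ satisfies $E[gh]=E[g\bar h]=E[h\psi]$ for all $h$. So $g$ is unbiased in the sense of \eqref{match}, and
\begin{equation}\label{avg}
\sum_\theta\mu_\theta E_\theta g^2\le2\sum_\theta\mu_\theta I_\theta .
\end{equation}

\emph{Step 2: removing the weights.} Fix $\delta>0$, and suppose that no unbiased $g$ has $E_\theta g^2<2I_\theta+\delta$ for all $\theta$. The vectors that dominate $(E_\theta g^2)_\theta$ for some unbiased $g$ form a convex set. A separating hyperplane gives a probability vector $\mu$ with $\sum\mu_\theta E_\theta g^2\ge2\sum\mu_\theta I_\theta+\delta$ for every unbiased $g$. Adding a small positive constant to each $\mu_\theta$ and renormalizing contradicts \eqref{avg}.

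\emph{Step 3: any bank.} Give the locally square integrable functions on $\{0,1\}\times\mathbb R^m$, modulo null sets, the Hausdorff topology $\mathcal T$ of integration against bounded functions with compact support. Let $\mathcal K(\theta,\delta)$ be the set of $g$ that are unbiased at $\theta$ and have $E_\theta g^2\le2I_\theta+\delta$. It is convex and weakly compact in the $L^2$ space of item $\theta$. The density of $(X,\bZ)$ is positive and continuous, so the set is also $\mathcal T$-compact. Since \eqref{exact} holds for all finite subsets of $\Theta$, Step 2 shows that these sets have the finite intersection property. Any element of their intersection over $\theta\in\Theta$ and $\delta>0$ is a matching function.
\end{proof}

\section{About the Algorithm}
Lemma \ref{nec} suggests how to build a sampler. We estimate the score with a matching function, take one Newton step, and add whatever variance the simulation has not already supplied.

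\subsection{The Simplest Case}
For Rasch items take $m=1$ and
\begin{equation}\label{grasch}
g_t(x,z)=x-1\{z\le t\}.
\end{equation}
This is unbiased for $x-F_\theta(t)$, and its second moment at ability $t$ is exactly $2F_\theta(t)(1-F_\theta(t))$. Solving $\sum_ig_t(x_i,Z_i)=0$ for $t$ is sum-matching. In the Rasch model, then, sum-matching uses precisely the variance that \eqref{match} allows.

\subsection{The Two-Parameter Case}
Here the responses must be weighted by the unknown discriminations. Let $R$ be the range of four independent standard logistic variables, and put $\kappa_j=ER^{-j}$. Since $L'\le1/4$, we have $P(R\le r)\le4(r/4)^3$, so $\kappa_j$ is finite for $0<j<3$. The Appendix shows that
\begin{equation}\label{kappa}
\kappa=\kappa_2/\kappa_1^2=1.641\ldots<1.65 .
\end{equation}
Take $m=5$. Let $R_k$ be the range of the four draws other than $z_k$, and define
\begin{equation}\label{g2pl}
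g_t(x,\bz)=\frac15\sum_{k=1}^5w_k\bigl(x-1\{z_k\le t\}\bigr),\qquad w_k=\frac1{\kappa_1R_k}.
\end{equation}

\begin{lemma}\label{five}
For every 2PL item and every ability $t$, the function \eqref{g2pl} is unbiased for the score and has second moment at most $1.98\,I_\theta(t)$.
\end{lemma}
\begin{proof}
Write $F=F_\theta(t)$ and $Y_k=1\{Z_k\le t\}$. The weight $w_k$ is independent of $(X,Z_k)$, with $Ew_k=a$ and $Ew_k^2=\kappa a^2$. So each term $w_k(X-Y_k)$ is unbiased and has second moment $2\kappa I_\theta$.

The product of the first two terms can be regrouped as $w_2(X-Y_1)$ times $w_1(X-Y_2)$. Given $X$ and $\bZ'=(Z_3,Z_4,Z_5)$, these factors are independent and identically distributed. The expected product is therefore
\begin{align*}
&F\,E\bigl\{E[w_2(1-Y_1)\mid\bZ']^2\bigr\}+(1-F)\,E\bigl\{E[w_2Y_1\mid\bZ']^2\bigr\}\\
&\qquad\le F(1-F)\,E[w_2^2(1-Y_1)]+(1-F)F\,E[w_2^2Y_1]=\kappa I_\theta ,
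\end{align*}
by Cauchy--Schwarz. Hence $Eg_t^2\le(5\cdot2+20)\kappa I_\theta/25=1.2\,\kappa I_\theta$.
\end{proof}

\subsection{Exactness when $n$ Increases}
Given functions $g_t$, put $G(t)=\sum_ig_t(x_i,\bZ_i)$. With \eqref{grasch} or \eqref{g2pl}, the following algorithm takes $O(n)$ operations.

\begin{algorithm}[H]
\caption{Score-matched sampler, with a constant $\varepsilon\ge0$}\label{alg}
\begin{enumerate}
\item Find the $x_+$th smallest of $Z_{11},\dots,Z_{n1}$, and round it down to a multiple $t$ of $n^{-1/2}$. If $x_+=0$, put $t=0$.
\item Compute $J=n^{-3/4}\{G(t)-G(t+n^{-1/4})\}$ and $M=n^{-1}\sum_ig_t(x_i,\bZ_i)^2$.
\item If $J\le0$, return $t$. Otherwise draw $N\sim\Nor(0,1)$ and return
\[
\eta^*=t+\frac{G(t)+N\sqrt{n\max(2J-M,\varepsilon)}}{nJ}.
\]
\end{enumerate}
\end{algorithm}

Rounding before a Newton step is Le Cam's device (van der Vaart, 1998, Section 5.7). Deducting estimation noise from injected noise is familiar from stochastic gradient samplers (Ahn, Korattikara, \& Welling, 2012).

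\begin{lemma}\label{suf}
Let $g_t$ be a matching function at $t$ for every $t$. Suppose that, for some $\nu>2$, the map $t\mapsto g_t$ is finite and continuous in the norm
\[
\|g\|=\max_x\sup_{\theta\in\Theta}\{E_\theta|g(x,\bZ)|^\nu\}^{1/\nu}.
\]
Then Algorithm \ref{alg} is asymptotically exact for a suitable sequence $\varepsilon=\varepsilon_n\to0$. If the factor $2$ in \eqref{match} can be replaced by a smaller constant, we may take $\varepsilon=0$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. Take any sequence of tests and any bounded sequence of true abilities $\eta$. Passing to a subsequence, we may assume that
\[
n^{-1}\sum_iI_{\theta_i}(\eta)\to I,\qquad n^{-1}\sum_iE_{\theta_i}g_\eta^2\to I+V .
\]
By \eqref{match}, $0\le V\le I$.

For fixed $c$, the difference $\sum_i1\{Z_{i1}\le\eta+c/\sqrt n\}-x_+$ has variance at most $n/2$. For large $n$ its mean has the sign of $c$ and is at least a fixed multiple of $|c|\sqrt n$ in size. Hence $t-\eta=O_P(n^{-1/2})$. With probability as close to one as we wish, $t$ is then one of a bounded number of non-random grid points. It is therefore enough to check the $o_P$ statements below for non-random $t=\eta+O(n^{-1/2})$.

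The simulation error $\xi(t)=G(t)-\ell'(t)$ is a sum of independent centered terms. It is $O_P(\sqrt n)$ at both $t$ and $t+n^{-1/4}$, so \eqref{curv} gives $J=I+o_P(1)$. Continuity of $g_t$ and the law of large numbers, for terms with bounded moments of order $\nu/2$, give $M=I+V+o_P(1)$. Also $\Var\{\xi(t)-\xi(\eta)\}\le n\|g_t-g_\eta\|^2=o(n)$. Using \eqref{curv} once more, $\sqrt n(\eta^*-\eta)=\Delta/I+C+\tau N$, where
\[
C=\frac{\xi(\eta)}{I\sqrt n}+o_P(1),\qquad\tau^2=\frac{\max(I-V,\varepsilon)}{I^2}+o_P(1),
\]
and $N$ is independent of $(\bx,C,\tau)$.

Given $\bx$, the terms of $\xi(\eta)$ are independent and centered, with bounded moments of order $\nu$. Their average conditional variance tends to $V$ in probability. By Lyapunov's theorem the conditional law of $C$ tends weakly to $\Nor(0,V/I^2)$, in probability. The limit of $\tau$ is positive, so adding $\tau N$ turns this into convergence in total variation, by Scheff\'e's lemma. The limit law of $C+\tau N$ is centered normal, with variance between $1/I$ and $1/I+\varepsilon/I^2$. By \eqref{bvm}, the limiting expected distance to the posterior is at most $\varepsilon/I$.

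For each $k$ we can thus choose $\varepsilon\le1/k$ so that, for all large $n$, the left side of \eqref{exact} is at most $1/k$ for all $|\eta|\le k$. A diagonal choice gives $\varepsilon_n$. Under the last assumption of the lemma $V<I$, and the argument applies directly with $\varepsilon=0$.
\end{proof}

For \eqref{grasch} and \eqref{g2pl} with $\nu=5/2$, the norms are finite and $\|g_t-g_u\|^\nu$ is at most a constant times $|t-u|$. This proves the upper bounds in Theorem \ref{main}.

\section{Why Fewer Samples Do Not Suffice}
We apply Lemma \ref{nec} at $\eta=0$. If $m=0$, the number $g(1)$ would have to equal $1-L(b)$ for every Rasch item in the bank. This is impossible for two different values of $b$, which completes part (a).

\subsection{Normal-Ogive Items}
Suppose that a matching function exists for some $m$. The function $g(1,\cdot)$ is square integrable under a normal law. By Cauchy--Schwarz,
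\[
H(b)=\int g(1,\bz)\prod_{k=1}^m\Phi'(z_k+b)\,d\bz
\]
converges locally uniformly for complex $b$ and is entire. Unbiasedness says that $H\Phi=\Phi'$ on an interval, and hence on $\mathbb C$. Since $\Phi'$ has no zeros, the entire function $\Phi$ omits the value $0$. Since $\Phi(b)+\Phi(-b)=1$, it also omits $1$. This contradicts Picard's little theorem and proves part (c).

\subsection{Three Samples in the 2PL}
If $g$ is a matching function, then $A=g(1,\cdot)-g(0,\cdot)$ is an unbiased estimator of $a$ with finite variance. The next lemma therefore shows that a bank with an interior point has cost at least $4$. Here and in Lemma \ref{four} we bound variances by testing against mixtures of densities, in the manner of Barankin (1949).

\begin{lemma}\label{three}
No function $A$ of three logistic draws has mean $a$ and finite variance on a non-empty open set of parameters $(a,b)$.
\end{lemma}
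\begin{proof}
Suppose that $A$ is such a function. Let $p_{a,b}(\bz)=\prod_kaL'(az_k+b)$, and let $p_0$ be this density at a point $(a_0,b_0)$ of the open set. For real $y$ we have $e^{-|y|}/4\le L'(y)\le e^{-|y|}$.

Every real point with $a>a_0/2$ has a complex neighborhood on which $az_k+b$ stays away from the poles of $L'$, and on which $|p_{a,b}(\bz)|\le Ce^{-a'\sum|z_k|}$ for some $a'>a_0/2$. This bound is integrable against $|A|$ by Cauchy--Schwarz. So $\int Ap_{a,b}$ is real analytic on the half-plane $a>a_0/2$, and equals $a$ throughout it.

For $a\ge2a_0$ put $q_a=\int_0^1p_{a,-at}\,dt$. With constants that do not depend on $a$,
\[
\frac{q_a(\bz)}{p_0(\bz)}\le C_1a^3\int_0^1e^{-(a-a_0)\sum_k|z_k-t|}\,dt\le C_2a^2 .
\]
Thus $\int Aq_a=a$ and $\int q_aq_{\tilde a}/p_0\le C_2\min(a,\tilde a)^2$. Take $a_j=2^ja_0$ and $q=\sum_{j=1}^rq_{a_j}/a_j$. Then $\int Aq=r$, while $\int q^2/p_0\le C_2\sum_{i,j}2^{-|i-j|}\le3C_2r$. Cauchy--Schwarz gives $\int A^2p_0\ge r/(3C_2)$ for every $r$, a contradiction.
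\end{proof}

\subsection{Four Samples in the 2PL}
With four draws, $a$ can be estimated with finite variance, and the value of the constant in \eqref{match} becomes decisive.

Suppose that every rectangle $[1/K,K]\times[-K,K]$ has cost at most $4$. By Step 3 in the proof of Lemma \ref{nec}, the functions that satisfy \eqref{match} at $\eta=0$ for \emph{all} 2PL items form a non-empty, convex, $\mathcal T$-compact set.

We reduce this set by a Hunt--Stein argument. Multiplying the draws by $c>0$ turns item $(a,b)$ into item $(a/c,b)$. So the commuting, continuous, linear maps $g(x,\bz)\mapsto c\,g(x,c\bz)$ preserve the set. By the Markov--Kakutani theorem they have a common fixed point $g$ in it. After a change on a null set, $g$ is homogeneous of degree $-1$ in $\bz$.

From now on take $a=1$ and write $E_b$ for the expectation. Put
\[
A=g(1,\cdot)-g(0,\cdot),\qquad B=-g(1,\cdot)-g(0,\cdot).
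\]
Condition \eqref{match} implies $E_bg(x,\bZ)^2\le2$ for all $b$ and $x$. It also implies
\begin{equation}\label{AB}
E_bA=1,\qquad E_bB=2L(b)-1\qquad(b\in\mathbb R),
\end{equation}
and, since $L(0)=1/2$,
\[
E_0A^2+E_0B^2=4E_0\,g(X,\bZ)^2\le2 .
\]
The following lemma contradicts this inequality and completes the proof of Theorem \ref{main}.

\begin{lemma}\label{four}
Let $A,B:\mathbb R^4\to\mathbb R$ be homogeneous of degree $-1$, have second moments bounded in $b$, and satisfy \eqref{AB}. Then $E_0A^2>1.52$ and $E_0B^2>0.50$.
\end{lemma}
\begin{proof}
\emph{Reduction to one variable.} The logistic distribution is a scale mixture of normals (Andrews \& Mallows, 1974). We may therefore write $Z_k=-b+\sigma_kN_k$, with identically distributed $\sigma_k>0$ and standard normal $N_k$, all independent. Put $W=\sum_k\sigma_k^{-2}$. The Appendix shows that
\begin{equation}\label{W}
E\sigma_1^2=\pi^2/3,\qquad EW<1.706,\qquad EW\cdot EW^{-1}<1.121 .
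\end{equation}
Define
\[
Y=-W^{-1/2}\sum_k\sigma_k^{-2}Z_k,\quad e_k=Z_k+W^{-1/2}Y,\quad S^2=\sum_k\sigma_k^{-2}e_k^2,
\]
and put $\mathbf D=\mathbf e/S$ and $U=Y/S$. Given $\sigma=(\sigma_1,\dots,\sigma_4)$, this is a weighted least squares decomposition. Hence $Y$, $S$ and $\mathbf D$ are conditionally independent, $Y\sim\Nor(b\sqrt W,1)$, $S^2\sim\chi^2_3$, and the law of $\mathbf D$ does not involve $b$.

By homogeneity, $A(\bZ)=S^{-1}A(\mathbf D-W^{-1/2}U\mathbf 1)$. Averaging over $\mathbf D$ gives $E[A\mid\sigma,Y,S]=\alpha(\sigma,U)/S$, with $\alpha$ not depending on $b$. Define $\beta$ from $B$ in the same way.

If $b$ is drawn from $\Nor(0,v)$, then given $\sigma$ we have $Y\sim\Nor(0,\lambda^2)$ with $\lambda^2=1+vW$. The conditional density of $(S,U)$ is then
\begin{equation}\label{joint}
\frac{s^3}{\pi\lambda}\exp\Bigl\{-\frac{s^2}2\Bigl(1+\frac{u^2}{\lambda^2}\Bigr)\Bigr\}.
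\end{equation}
Take $v=0$, multiply by $s^{-2}$ and integrate over $s$. The result is the Cauchy density $\gamma(u)=1/\{\pi(1+u^2)\}$. By Jensen's inequality,
\begin{equation}\label{RB}
E_0A^2\ge E\int\alpha^2\gamma\,du,\qquad E_0B^2\ge E\int\beta^2\gamma\,du,
\end{equation}
where $E$ averages over $\sigma$. We now average \eqref{AB} over $b$ in two ways. The bounded second moments justify the changes in the order of integration.

\emph{The bound for $A$.} Write $\lambda^2=1+y^2$. Multiplying \eqref{joint} by $s^{-1}$ and integrating over $s$ gives $\sqrt{2/\pi}\,k_y(u)$, where
\[
k_y(u)=\frac{1+y^2}{2(1+y^2+u^2)^{3/2}}
\]
is a probability density. Let $\sqrt v$ itself be half-Cauchy with scale $c$. Given $\sigma$, the variable $y=\sqrt{vW}$ then has density $\rho_r(y)=2r/\{\pi(r^2+y^2)\}$ on $y>0$, with $r=c\sqrt W$. Put $q_r=\int_0^\infty\rho_r(y)k_y\,dy$. The first equation in \eqref{AB} becomes
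\begin{equation}\label{one}
1=\sqrt{2/\pi}\;E\int\alpha\,q_r\,du .
\end{equation}
The half-Cauchy law was chosen because
\[
q_1(u)=\frac1\pi\int_0^\infty(1+y^2+u^2)^{-3/2}\,dy=\gamma(u).
\]
Cauchy--Schwarz in $y$ gives $q_r^2\le\gamma\int_0^\infty(\rho_r^2/\rho_1)k_y\,dy$, and so
\[
\int\frac{q_r^2}\gamma\,du\le\int_0^\infty\frac{\rho_r^2}{\rho_1}\,dy=\frac{r+r^{-1}}2 .
\]
Choose $c^2=EW^{-1/2}/EW^{1/2}$. The right side then has expectation
\[
(EW^{1/2}\,EW^{-1/2})^{1/2}\le(EW\,EW^{-1})^{1/4}<1.03 .
\]
Applying Cauchy--Schwarz to \eqref{one} and using \eqref{RB}, we get $E_0A^2\ge\pi/2.06>1.52$.

\emph{The bound for $B$.} Let $b\sim\Nor(0,4)$, so that $\lambda^2=1+4W$, and put $\Gamma_0=E[(b/4)B]$. By \eqref{AB}, integration by parts and Jensen's inequality,
\[
\Gamma_0=2EL'(b)=2E\{2\pi(\sigma_1^2+4)\}^{-1/2}\ge\Bigl\{\frac2{\pi(\pi^2/3+4)}\Bigr\}^{1/2}.
\]
Thus $\Gamma_0^2>0.0873$. On the other hand, $E[b/4\mid\sigma,Y,S]=\sqrt W\,Y/\lambda^2$, so $\Gamma_0=E[\sqrt W\lambda^{-2}U\beta(\sigma,U)]$. Integrating \eqref{joint} over $s$ gives
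\[
\Gamma_0=E\int\beta\,q\,du,\qquad q(u)=\frac{2\sqrt W\,u}{\pi\lambda^3(1+u^2/\lambda^2)^2}.
\]
The integrals of $y^2(1+y^2)^{-4}$ and $y^4(1+y^2)^{-4}$ over the real line both equal $\pi/16$. Therefore
\[
\int\frac{q^2}\gamma\,du=\frac{W(1+\lambda^2)}{4\lambda^3}=\frac{(1+4W)^{1/2}-(1+4W)^{-3/2}}{16}.
\]
This function of $W$ is increasing and concave. By \eqref{W}, its expectation is at most its value at $1.706$, which is below $0.173$. Cauchy--Schwarz and \eqref{RB} give $E_0B^2\ge0.0873/0.173>0.50$.
\end{proof}

\subsection{Adding a Metropolis-Hastings Step}
An acceptance step can restore the correct stationary distribution. Theorem \ref{main} limits how rarely it can reject.

\begin{corollary}
Let $m<m(\Theta)$. Suppose that a Markov chain draws its proposal from an $m$-sample algorithm, independently of the current state. Suppose that it accepts or rejects by any rule that preserves the posterior; this rule may use the item parameters. Then, for some ability and some sequence of tests from $\Theta$, the stationary rejection probability, averaged over the responses, does not tend to zero.
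\end{corollary}
\begin{proof}
In stationarity the next state has law $\Pi(\cdot\mid\bx)$, and it equals the proposal unless there is a rejection. So the rejection probability is at least $\TV(Q(\cdot\mid\bx),\Pi(\cdot\mid\bx))$. Since $m<m(\Theta)$, condition \eqref{exact} fails for some ability.
\end{proof}

SM-MH is such a chain with $m=1$. The limit of one for its acceptance probability, stated by Bechger et al.\ (2018), therefore fails for some sequence of tests from every 2PL bank with an interior point.

\section{Discussion}
One simulated test per plausible value is the right price in the Rasch model. In the 2PL a constant price is still possible, and the smallest one that serves all banks is five. Normal-ogive items have response curves very close to those of logistic items with a common slope, yet no constant price serves them. The reason is that a bias in the estimated item scores can accumulate at rate $n$, whereas the posterior tolerates errors only below order $\sqrt n$.

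Unbiased simulation has long been used as a \emph{sufficient} condition. It underlies the methods of simulated moments (McFadden, 1989) and simulated scores (Hajivassiliou \& McFadden, 1998), which concern point estimation. Frazier, Knoblauch, Jewson and Drovandi (2024) use unbiased gradients to build an exact zig-zag sampler that draws new simulations at every step. Marsman, Maris, Bechger and Glas (2017) improve the proposals of exchange algorithms by selecting among simulated data sets. On the negative side, Cui and Liu (2025) observe that finitely many draws from an unknown prior cannot in general yield an exact posterior draw. Lemma \ref{nec} shows that, when each item can only be simulated, an unbiased score is \emph{necessary} even for asymptotic exactness, and it identifies the variance that this score may have. We know of no earlier determination of the costs in Theorem \ref{main}.

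The lower bounds concern information and do not bound running time. An algorithm that reads the item parameters can compute the score and sample from a normal approximation directly. The upper bounds are asymptotic. The weights in \eqref{g2pl} have no third moment, and we make no claim about short tests.

Two questions remain. The constant $K$ comes from a compactness argument, and we have not decided whether some small 2PL bank with an interior point has cost four. We have also capped the number of draws for each item. The least \emph{average} number, when items may be sampled sequentially, is a natural next problem.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahn, S., Korattikara, A., \& Welling, M. (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{Proceedings of the 29th International Conference on Machine Learning}.
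\item Andrews, D. F., \& Mallows, C. L. (1974). Scale mixtures of normal distributions. \emph{Journal of the Royal Statistical Society, Series B, 36}, 99--102.
\item Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Annals of Mathematical Statistics, 20}, 477--501.
\item Bechger, T., Maris, G., \& Marsman, M. (2018). \emph{An asymptotically efficient Metropolis-Hastings sampler for Bayesian inference in large-scale educational measurement}. arXiv:1808.03947.
\item Cui, H., \& Liu, J. (2025). \emph{A black-box debiasing framework for conditional sampling}. arXiv:2510.11071.
\item Frazier, D. T., Knoblauch, J., Jewson, J., \& Drovandi, C. (2024). \emph{Exact sampling of Gibbs measures with estimated losses}. arXiv:2404.15649.
\item Gupta, S. S., \& Shah, B. K. (1965). Exact moments and percentage points of the order statistics and the distribution of the range from the logistic distribution. \emph{Annals of Mathematical Statistics, 36}, 907--920.
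\item Hajivassiliou, V. A., \& McFadden, D. L. (1998). The method of simulated scores for the estimation of LDV models. \emph{Econometrica, 66}, 863--896.
\item Marsman, M., Maris, G., Bechger, T., \& Glas, C. (2015). Bayesian inference for low-rank Ising networks. \emph{Scientific Reports, 5}, 9050.
\item Marsman, M., Maris, G., Bechger, T., \& Glas, C. (2017). Turning simulation into estimation: Generalized exchange algorithms for exponential family models. \emph{PLoS One, 12}, e0169787.
\item McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica, 57}, 995--1026.
\item van der Vaart, A. W. (1991). On differentiable functionals. \emph{Annals of Statistics, 19}, 178--204.
\item van der Vaart, A. W. (1998). \emph{Asymptotic statistics}. Cambridge University Press.
\end{list}

\section{Appendix}
\subsection{Negative Moments of the Logistic Range}
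The distribution of the logistic range goes back to Gupta and Shah (1965). We derive the two moments needed for \eqref{kappa} directly.

The centers of the intervals of length $r$ that contain all four observations form a set of length $(r-R)_+$. Hence, with $z=\coth(r/2)$,
\begin{align*}
E(r-R)_+&=\int\{L(y+r/2)-L(y-r/2)\}^4\,dy\\
&=2\int_0^\infty\bigl(z+\sqrt{z^2-1}\,\cosh y\bigr)^{-4}dy
=\frac r2(5z^3-3z)-5z^2+\frac43 .
\end{align*}
The last step is Heine's integral for the Legendre function
\[
Q_3(z)=\tfrac14(5z^3-3z)\log\frac{z+1}{z-1}-\tfrac52z^2+\tfrac23 .
\]
Insert the expansions $z=1+2\sum e^{-kr}$, $z^2=1+4\sum ke^{-kr}$ and $z^3=1+\sum(4k^2+2)e^{-kr}$, with sums over $k\ge1$. Letting $r\to\infty$ shows that $ER=11/3$, and then
\[
E(R-r)_+=\sum_{k\ge1}\{(10k^2+2)r-20k\}e^{-kr}.
\]
For $\operatorname{Re}\omega>3$, multiply by $\omega(\omega-1)r^{\omega-2}$ and integrate term by term:
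\[
ER^\omega=\Gamma(\omega+1)\{10(\omega-3)\zeta(\omega-2)+2(\omega-1)\zeta(\omega)\}.
\]
The left side is analytic for $\operatorname{Re}\omega>-3$, so the identity extends to that half-plane. Taking limits at $\omega=-1$ and $\omega=-2$ gives
\[
\kappa_1=-\tfrac1{12}-40\zeta'(-3)-4\zeta'(-1),\qquad\kappa_2=50\zeta'(-4)+6\zeta'(-2).
\]
To eight decimals,
\begin{align*}
\zeta'(-1)&=-0.16542114,&\zeta'(-2)&=-0.03044846,\\
\zeta'(-3)&=0.00537858,&\zeta'(-4)&=0.00798381 .
\end{align*}
So $\kappa_1=0.36321$ and $\kappa_2=0.21650$ to five decimals, which gives \eqref{kappa}.

\subsection{Moments of the Mixing Variable}
The logistic distribution has variance $\pi^2/3$ and characteristic function $\pi t/\sinh(\pi t)$. Thus $E\sigma_1^2=\pi^2/3$ and $E\exp(-\sigma_1^2t^2/2)=\pi t/\sinh(\pi t)$. Integrate the second identity over $t>0$ against $t$ and against $t^3/2$, using
\[
\int_0^\infty\frac{y^k}{\sinh y}\,dy=2\,k!\,(1-2^{-k-1})\,\zeta(k+1).
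\]
This gives
\[
E\sigma_1^{-2}=\frac{7\zeta(3)}{2\pi^2},\qquad E\sigma_1^{-4}=\frac{93\zeta(5)}{4\pi^4},
\]
where $\zeta(3)=1.202056\ldots$ and $\zeta(5)=1.036927\ldots$. In particular, $EW=14\zeta(3)/\pi^2<1.706$.

Put $T_k=\sigma_k^{-2}/E\sigma_1^{-2}$, and let $\bar T=W/EW$ be the average of these four variables. Then
\[
d=ET_1^{-1}=\frac{7\zeta(3)}6<1.403,\qquad v=\Var\,T_1=\frac{93\zeta(5)}{49\zeta(3)^2}-1<0.363 .
\]
By the inequality $1/\bar T\le\frac14\sum_k1/T_k$, symmetry and independence,
\[
EW\cdot EW^{-1}=1+E\frac{(1-\bar T)^2}{\bar T}\le1+E\frac{(1-\bar T)^2}{T_1}=1+\frac{d-1+3dv}{16}<1.121 .
\]
This proves \eqref{W}.

\end{document}
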